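# SCORE MATCHING FILTERS FOR NONLINEAR SPATIAL MODELS: AVERAGED BAYESIAN ACCURACY WITH A DIMENSION-FREE ENSEMBLE AT ANY COUPLING STRENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an ensemble filter can approximate the nonlinear Bayes filter with an ensemble size independent of the state dimension and of time, with no weak coupling, mixing or filter stability assumption. The filter fits polynomial log-densities on spatial blocks by score matching. The result covers continuous finite-range lattice dynamics with bounded mean energy per site, and the Lorenz 96 model, both with additive white Gaussian model error and sitewise observations. Errors are averaged over sites and over any sufficiently long time window. The predictive distribution of the data is always nearly optimal. If the precision of Gaussian observations fluctuates randomly with a bounded hazard rate, the analysis approaches the Bayes analysis at the observed sites. For fixed precision, it is nearly as accurate there as the Bayes filter with slightly noisier data. Randomly scattered observations of fluctuating density give a result at all sites. Our ensemble size is exponential in a power of the inverse accuracy. We also obtain an averaged error bound for the block particle filter without weak coupling.

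*2020 Mathematics Subject Classification.* 60G35, 62M20, 62M40.

*Key words and phrases.* Score matching, ensemble filter, nonlinear filtering, curse of dimensionality, Lorenz 96.

## 1. Introduction

Ensemble filters are applied to spatial models whose dimension far exceeds the number of members. Filters with a Gaussian update do not in general approach the Bayes filter when the dynamics is nonlinear. Particle filters do, but their basic form needs exponentially many members in the dimension [14]. The usual remedy is to exploit the locality of the model. The question is whether locality alone is enough.

Turčičová, Mandel and Eben [16] expressed locality by a linear model for the log-density of the forecast, whose coefficients are found by score matching [6, 7] from one linear system. They proved consistency of their resampling filter for linear Gaussian systems, with dimension and time fixed and the forecast precision matrix inside the model. Their experiments concern the chaotic Lorenz 96 system, to which that theory does not apply. Polynomial score models have since been used for nonlinear moment filtering [8].

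The guarantees for large dimension that we know of need more than locality. For linear systems, Tong [15] assumes a stable localized covariance structure, and Cheng, Sanz-Alonso and Waniorek [2] assume small interactions between subsystems. For nonlinear systems, the central result is the dimension-free bound of Rebeschini and van Handel [12] for the block particle filter. It requires transition densities close to a constant, a condition relaxed in [11] to weak spatial interaction. The proofs rest on decay of correlations in the filter. At strong coupling, the filter can undergo a phase transition even when the signal is ergodic [13].

In this paper, we remove weak coupling. We extend the resampling filter of [16] from quadratic to polynomial log-densities, supported on blocks and protected by a defensive mixture. The model error is additive, Gaussian and independent across sites, and the mean energy per site is bounded. The dynamics is either a continuous lattice map of finite range, with no bound on its Lipschitz constant, or the Lorenz 96 flow with any forcing. Each measurement concerns one site. For every $\varepsilon>0$, a number of members independent of the dimension and of time gives the following, on average over sites and over every sufficiently long time window.

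1. The Kullback–Leibler divergence from the exact predictive distribution of the data is at most $\varepsilon$, for every observation network (Theorem 4.1 and Corollary 1).
2. Suppose that the observation errors are Gaussian, with a known precision drawn afresh at each time from a law with hazard rate at most $\lambda$. Then the mean square distance from the Bayes mean at the observed sites is at most $2\lambda\varepsilon$. For fixed precision, the filter nearly matches the Bayes filter with slightly noisier data (Theorem 4.3).
3. If the measurements are scattered at random, with a density that fluctuates in the same way, the analysis marginals are close to the Bayes marginals on average over all sites (Theorem 4.4).

Theorem 5.1 gives a bound of the second kind for the unmodified block particle filter, in every block, for transition densities with arbitrary positive upper and lower bounds. At weak coupling, the conclusions of [11, 12] are stronger than ours, because they hold at each site and time with exponentially small bias. Our bound on the ensemble size has the form $\exp(C\varepsilon^{-C})$ and is not a practical prescription.

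The proof does not show that errors decay. Instead, localization adds a small amount of relative entropy per site in each cycle, and the analysis removes exactly the error made in predicting the data. Since the total is nonnegative and bounded per site, the prediction error must be small on average.

Several ingredients are known. Entropy balances appear in [3] for a wrong initial condition, and in [13] for stability of translation-invariant filters. Boyen and Koller [1] bound the error of projected filters using entropy contraction and an assumed projection error. El Alaoui and Montanari [5] showed, for static problems, that small boundaries and a little side information make local estimation optimal. The passage from entropy to estimation error uses the identity of Verdú and Weissman [17, 18], and randomizing the amount of data is a device familiar from [10].

Section 2 treats polynomial score matching. Section 3 states the locality assumption and verifies it for the two classes of models. Section 4 contains the filter and the main results, Section 5 treats the block particle filter, and Section 6 concludes. Two proofs are deferred to the appendices.

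## 2. Score matching estimation

### 2.1. Notation

We write $\|x\|$ for the Euclidean norm, $x_B$ for the restriction of $x$ to an index set $B$, and $|B|$ for the size of $B$. The density of $\mathcal N(0,vI)$ is $\gamma_v$, and $\rho(x)=\prod_j\frac12e^{-|x_j|}$, both in the dimension of their argument. The closed ball of radius $a$ about the origin is $\mathbb B_a$. The Kullback–Leibler divergence is $\mathrm{KL}$. Positive constants $C,c$ may change from line to line.

### 2.2. Polynomial score matching

Let $\mathcal P_D$ be the space of polynomials on $\mathbb R^m$ of degree at most $D$ with no constant term, with basis $T_1,\dots,T_r$. For a sample $Z_1,\dots,Z_N$, the score matching estimator (SME) of the log-density is

$$
\hat u=\arg\min_{u\in\mathcal P_D}\frac1N\sum_{i=1}^N\Big(\frac12\|\nabla u(Z_i)\|^2+\Delta u(Z_i)\Big).
$$

As in [6, 16], its coefficients solve the linear system

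$$
\sum_{l=1}^r\Big(\sum_{i=1}^N\nabla T_j(Z_i)\cdot\nabla T_l(Z_i)\Big)\hat\theta_l=-\sum_{i=1}^N\Delta T_j(Z_i),\qquad j=1,\dots,r. \tag{1}
$$

If the system is singular, put $\hat u=0$. For $D=2$, this estimates a mean and a precision matrix. Since $e^{\hat u}$ need not be integrable, we use the density

$$
\hat f=\frac{e^{\hat u}\,\mathbf 1_{\mathbb B_a}}{\int_{\mathbb B_a}e^{\hat u}}. \tag{2}
$$

The true state may lie where the ensemble has little mass. We therefore need a pointwise lower bound on $\hat f$.

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Let $a^2\ge\max(m,2)$ and $p=\mu*\gamma_1$, where $\mu$ is any probability measure on $\mathbb B_a\subset\mathbb R^m$. Let*

$$
D\ge C_0a^8,\qquad N\ge e^{C_0D}. \tag{3}
$$

*If $Z_1,\dots,Z_N$ are independent with density $p$, then, with probability at least $1-a^{-2}$,*

$$
\hat f(z)\ge e^{-a^{-2}}p(z)\quad\text{for all }z\in\mathbb B_a.
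$$

The proof is in Appendix A.

## 3. Spatially local models

### 3.1. The model and the locality assumption

Let $V$ be a set of $n$ sites. The state $X_t\in\mathbb R^V$ evolves by

$$
X_t=M_t(X_{t-1})+e_t,\qquad t\ge1. \tag{4}
$$

The maps $M_t$ are continuous, and the errors $e_t\sim\mathcal N(0,I_n)$ are independent of each other and of $X_0$. Their unit variance is a choice of units.

Partition $V$ into blocks $B$, and choose a nonempty *core* $B^\circ\subset B$ in each. For a radius $a$, let $\Pi_a$ be the metric projection onto $\mathbb B_a$. Define the truncated state $\bar x$ and the truncated model by

$$
\bar x_B=\Pi_a(x_B),\qquad M^a_{t,B}(x)=\Pi_a\big(M_t(\bar x)_{B^\circ}\big).
$$

One run of $M_t$ gives $M^a_{t,B}(x)$ for all blocks.

Fix $\eta\in(0,\frac12]$. Call $B$ *regular at time $t$* if $\|X_{t,B^\circ}\|\le a$ and

$$
\big\|M^a_{t,B}(x)-M_t(X_{t-1})_{B^\circ}\big\|\le\eta|B|^{1/2}\quad\text{whenever }x_B=X_{t-1,B}. \tag{5}
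$$

Thus a member that is correct in a regular block has a nearly correct forecast in its core.

**Assumption 3.1.** All blocks satisfy $|B|\le\eta a^2$, and

(a) $\mathbb E\|X_t\|^2\le K^2n$ for all $t\ge0$;

(b) for all $t\ge1$, the expected number of sites outside the cores of regular blocks is at most $\eta n$.

Necessarily $K\ge1$. Condition (b) concerns one step of the signal. It says nothing about observations or about correlations that build up over time.

### 3.2. Models of finite range

**Lemma 3.2.** *Let $V$ be a product of $d$ paths or cycles. Suppose that $M_t(x)_v$ depends only on sites within distance $\ell\ge1$ of $v$ in each coordinate, and that Assumption 3.1(a) holds. Then, for every $\eta\in(0,\frac12]$, Assumption 3.1 holds for suitable blocks and cores with $a^2\le C\eta^{-d-1}$, where $C$ depends only on $d,\ell,K$.*

*Proof.* Put $b=\lceil4d\ell/\eta\rceil$ and $a^2=6K^2(2b)^d/\eta$. Cut each factor of length at least $2b$ into intervals with lengths in $[b,2b)$, and leave shorter factors uncut. The blocks are the products of these pieces. A core consists of the sites whose $\ell$-neighbourhood lies in the block. At most $2d\ell n/b\le\eta n/2$ sites are outside the cores.

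A block is regular if the restrictions to it of $X_{t-1}$, $M_t(X_{t-1})$ and $X_t$ all have norm at most $a$. Each of these three vectors has mean square norm at most $K^2n$. So the expected number of sites in irregular blocks is at most $3(2b)^dK^2n/a^2=\eta n/2$. ∎

### 3.3. Lorenz 96

On a cycle of $n\ge4$ sites, let $M_t=M$ be the flow over a time $\tau>0$ of

$$
\dot x_j=\sigma(x_{j+1}-x_{j-2})x_{j-1}-x_j+F. \tag{6}
$$

With (4), this is the model of [9] with forcing $\sigma F$ and model error of standard deviation $\sigma>0$, measured in units of $\sigma$. The map $M$ does not have finite range, and the speed at which disturbances travel depends on the state.

**Lemma 3.3.** *Suppose that $\mathbb E\|X_0\|^2\le K_0^2n$. For every $\eta\in(0,\frac12]$, the Lorenz 96 model satisfies Assumption 3.1 for suitable blocks and cores with $a^2\le C\eta^{-4}$. The constants $K$ and $C$ depend only on $\sigma,F,\tau,K_0$.*

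The proof is in Appendix B.

## 4. Filtering

### 4.1. Observations and the Bayes filter

Given the signal and the earlier data, let the data $Y_t$ have a positive density of the form

$$
g_t(X_t,y)=\prod_{v\in V}g_{t,v}(X_{t,v},y) \tag{7}
$$

with respect to some reference measure. A factor may be constant in $X_{t,v}$, in which case site $v$ is unobserved. Random locations or precisions of the measurements are regarded as part of $Y_t$.

The Bayes forecast $\pi_t^f$ is the density of $X_t$ given $Y_1,\dots,Y_{t-1}$. The Bayes analysis $\pi_t^a$ is its density given $Y_1,\dots,Y_t$. For a forecast $q$, write $qg_t=\int q(x)g_t(x,\cdot)\,dx$ for the resulting predictive density of the data.

### 4.2. The score matching filter

**Algorithm 1 (score matching filter with polynomial resampling).** Start from any ensemble $X^a_{01},\dots,X^a_{0N}$. For $t\ge1$:

1. **Forecast step.** For each member $i$ and block $B$, put
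$$Z_{tiB}=M^a_{t,B}(X^a_{t-1,i})+\xi_{tiB},$$
with independent standard normal vectors $\xi_{tiB}$.

2. **Estimation.** Compute $\hat f_{t,B}$ from $Z_{t1B},\dots,Z_{tNB}$ by (1) and (2). Set $\hat\pi_t^f=\prod_B\hat\pi^f_{t,B}$, where
$$\hat\pi^f_{t,B}(x_B)=(1-\eta)\,\hat f_{t,B}(x_{B^\circ})\,\rho(x_{B\setminus B^\circ})+\eta\,\rho(x_B). \tag{8}$$

3. **Analysis step.** Set $\hat\pi^a_t(x)\propto\hat\pi^f_t(x)g_t(x,Y_t)$.

4. **Resampling.** Draw $X^a_{t1},\dots,X^a_{tN}$ independently from $\hat\pi_t^a$.

By (7), the analysis is again a product $\prod_B\hat\pi^a_{t,B}$. Apart from $N$ model runs, a cycle therefore consists of separate problems of dimension at most $\max_B|B|$. We assume that these are solved exactly. The algorithm does not use the law of $X_0$.

Let $\omega$ denote all random numbers used by the algorithm, including the initial ensemble. They are independent of the signal and the data, so conditioning on $\omega$ does not change the Bayes filter. Define the *regret*

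$$
\mathcal R_t=\mathbb E\,\mathrm{KL}\big(\pi^f_tg_t\,\|\,\hat\pi^f_tg_t\big).
$$

It is the expected excess of the logarithmic prediction loss over that of the Bayes filter. For a window of length $L\ge1$ following a time $t_0\ge0$, write

$$
\operatorname{Av}c_t=\frac1{nL}\sum_{t=t_0+1}^{t_0+L}c_t.
$$

**Theorem 4.1.** *Suppose that Assumption 3.1 and (3) hold. Then, for every observation model (7) and every window, Algorithm 1 satisfies*

$$
\operatorname{Av}\mathcal R_t\le\varepsilon:=7K\sqrt\eta+\frac{K+\log(1/\eta)}{L}. \tag{9}
$$

*Proof.* Put $\mathcal D_t^f=\mathbb E\,\mathrm{KL}(\pi^f_t\|\hat\pi^f_t)$ and $\mathcal D_t^a=\mathbb E\,\mathrm{KL}(\pi^a_t\|\hat\pi^a_t)$.

*An a priori bound.* By (4), $\pi_t^f\le(2\pi)^{-n/2}\le2^{-n}$. By (8), $\hat\pi^f_t\ge\eta^n\rho$. Hence

$$
\mathcal D^f_t\le n\log(1/\eta)+\mathbb E\sum_v|X_{t,v}|\le n\big(K+\log(1/\eta)\big). \tag{10}
$$

*The analysis step.* Apply the chain rule for KL, in both orders, to the joint densities $\pi^f_t(x)g_t(x,y)$ and $\hat\pi^f_t(x)g_t(x,y)$. This gives

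$$
\mathcal D^f_t=\mathcal R_t+\mathcal D^a_t. \tag{11}
$$

*The forecast step.* We claim that

$$
\mathcal D^f_t\le\mathcal D^a_{t-1}+7K\sqrt\eta\,n,\qquad t\ge2. \tag{12}
$$

Conditionally on everything computed before the resampling at time $t-1$, the vectors $Z_{t1B},\dots,Z_{tNB}$ are independent with density

$$
p_B(z)=\int\hat\pi^a_{t-1}(x)\,\gamma_1\big(z-M^a_{t,B}(x)\big)\,dx.
$$

Call $B$ *fitted* if $\hat f_{t,B}\ge e^{-\eta}p_B$ on $\mathbb B_a$. This event is determined by $\omega,Y_1,\dots,Y_{t-1}$. Since $a^{-2}\le\eta$, it has probability at least $1-\eta$ by Theorem 2.1. Define

$$
\psi_B(x_B,z)=\mathbf 1_{\{\|z\|\le a\}}\inf_{x':\,x'_B=x_B}\gamma_1\big(z-M^a_{t,B}(x')\big),
$$

$$
k_B(x_B,z_B)=(1-\eta)e^{-\eta}\,\mathbf 1_{\{B\text{ fitted}\}}\,\psi_B(x_B,z_{B^\circ})\,\rho(z_{B\setminus B^\circ})+\eta\,\rho(z_B).
$$

The infimum is measurable because $M_t$ is continuous. By (8),

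$$
\hat\pi^f_{t,B}(z_B)\ge\int\hat\pi^a_{t-1,B}(x_B)\,k_B(x_B,z_B)\,dx_B.
$$

Multiply these inequalities over the blocks. With $k=\prod_Bk_B$,

$$
\hat\pi^f_t(z)\ge\int\hat\pi^a_{t-1}(x)\,k(x,z)\,dx.
$$

The exact forecast is $\pi^f_t(z)=\int\pi^a_{t-1}(x)P(x,z)\,dx$, where $P(x,z)=\gamma_1(z-M_t(x))$. The log-sum inequality gives

$$
\pi_t^f(z)\log\frac{\pi_t^f(z)}{\hat\pi_t^f(z)}\le\int\pi^a_{t-1}(x)P(x,z)\log\frac{\pi^a_{t-1}(x)P(x,z)}{\hat\pi^a_{t-1}(x)k(x,z)}\,dx.
$$

Here $\pi^a_{t-1}(x)P(x,z)$ is the density of $(X_{t-1},X_t)$ given $\omega,Y_1,\dots,Y_{t-1}$. Integrating in $z$ and taking expectations yields

$$
\mathcal D^f_t\le\mathcal D^a_{t-1}+\mathbb E\sum_B\log\frac{\gamma_1(e_{t,B})}{k_B(X_{t-1,B},X_{t,B})}. \tag{13}
$$

The last sum is evaluated on the true trajectory, where Assumption 3.1 applies.

Call a block *good* if it is regular and fitted. In one dimension, $\log(\gamma_1(e)/\rho(z))\le|z|$. By (5) and $-\log(1-\eta)\le2\eta$, a good block contributes at most

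$$
3\eta+\eta|B|^{1/2}\|e_{t,B}\|+\tfrac12\eta^2|B|+\sum_{v\in B\setminus B^\circ}|X_{t,v}|.
$$

The first three terms, summed over all blocks, have expectation at most $5\eta n$. Any other block contributes at most $\log(1/\eta)+\sum_{v\in B}|X_{t,v}|$.

Let $\mathcal E$ be the set of sites outside the cores of good blocks. Then $\mathbb E|\mathcal E|\le2\eta n$, and at most $|\mathcal E|$ blocks are not good. By the Cauchy–Schwarz inequality,

$$
\mathbb E\sum_{v\in\mathcal E}|X_{t,v}|\le K\sqrt{2\eta}\,n.
$$

The last term of (13) is thus at most

$$
n\big(5\eta+2\eta\log(1/\eta)+K\sqrt{2\eta}\big)\le7K\sqrt\eta\,n,
$$

which proves (12).

*Summation.* By (11), (12) and $\mathcal D^a_{t_0+L}\ge0$,

$$
\sum_{t=t_0+1}^{t_0+L}\mathcal R_t\le\mathcal D^f_{t_0+1}+7K\sqrt\eta\,n(L-1).
$$

Now use (10). ∎

**Corollary 1.** *For the models of Lemmas 3.2 and 3.3 and any $\varepsilon_0\in(0,1)$, the parameters of Algorithm 1 can be chosen so that $\varepsilon\le\varepsilon_0$ in (9) whenever $L\ge C\varepsilon_0^{-1}\log(2/\varepsilon_0)$, with*

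$$
\log N\le C\varepsilon_0^{-8(d+1)}\quad\text{and}\quad\log N\le C\varepsilon_0^{-32},
$$

*respectively. The constant $C$ depends only on the parameters listed in those lemmas. In particular, it does not depend on $n$, $t_0$ or the observation model.*

*Proof.* Take $\eta=(\varepsilon_0/(14K))^2$ and the smallest integers $D,N$ satisfying (3). ∎

### 4.3. Accuracy of the analysis on a prescribed network

Small regret per site does not by itself make the marginals of two forecasts close. For example, an equal mixture of the right forecast with a very different one costs at most $\log2$. We show that it does make the analyses close.

The next lemma is one half of the mismatched estimation identity [17, 18].

**Lemma 4.2.** *Let $q,\hat q$ be probability measures on $\mathbb R^m$ with finite second moments. Let $Z\sim q$ be observed with error $\mathcal N(0,u^{-1}I)$, and let $\mu_u,\hat\mu_u$ be its posterior means computed with the priors $q,\hat q$. Then*

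$$
\int_0^s\mathbb E\|\mu_u-\hat\mu_u\|^2\,du\le2\,\mathrm{KL}\big(q*\gamma_{1/s}\,\|\,\hat q*\gamma_{1/s}\big).
$$

*Proof.* Realize the observations as $\xi_u/u$, where $\xi_u=uZ+W_u$ and $W$ is a Brownian motion. The path up to time $u$ has density

$$
\Lambda_u=\int e^{z\cdot\xi_u-u\|z\|^2/2}\,q(dz)
$$

with respect to Wiener measure. Define $\hat\Lambda_u$ likewise. Both depend only on $\xi_u$, so the divergence in the statement equals that of the two path laws on $[0,s]$. By Itô's formula,

$$
\log\frac{\Lambda_u}{\hat\Lambda_u}=\int_0^u(\mu_v-\hat\mu_v)\cdot dI_v+\frac12\int_0^u\|\mu_v-\hat\mu_v\|^2dv,
$$

where $I_u=\xi_u-\int_0^u\mu_v\,dv$ is the innovation Brownian motion. Stop at $s$ or when the last integral reaches $j$, and take expectations. Stopping cannot increase the divergence. Let $j\to\infty$. ∎

A positive random variable $s$ has *hazard rate at most $\lambda$* if it has a density $f$ with $f(u)\le\lambda\,\mathbb P(s>u)$. For every function $J\ge0$, Tonelli's theorem then gives

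$$
\mathbb EJ(s)\le\lambda\,\mathbb E\int_0^sJ(u)\,du. \tag{14}
$$

An example is a constant $s_0>0$ plus an exponential variable of mean $1/\lambda$. The fluctuation can thus be arbitrarily small.

Let $O_t\subset V$ be deterministic, and suppose that we observe

$$
X_{t,O_t}+s_t^{-1/2}W_t \tag{15}
$$

with independent standard normal vectors $W_t$ and known precisions $s_t$. Denote the means of $x_{O_t}$ under $\pi_t^a$ and $\hat\pi_t^a$ by $\mu_t^a$ and $\hat\mu_t^a$. For $z$ supported on $O_t$, let

$$
\Phi_t(z)=\log\int e^{z\cdot x}\pi^a_t(x)\,dx,
$$

and define $\hat\Phi_t$ likewise. These functions, restricted to the unit ball, determine the joint marginals at observed sites.

**Theorem 4.3.** *Assume the hypotheses of Theorem 4.1 and the observation model (15).*

*(a) Suppose that the $s_t$ are independent of each other and of all other inputs, with hazard rate at most $\lambda$. Then*

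$$
\operatorname{Av}\mathbb E\|\hat\mu^a_t-\mu^a_t\|^2\le2\lambda\varepsilon. \tag{16}
$$

*If also $s_t\ge s_0>0$, and for each $t$ the deterministic vectors $z_{t1},z_{t2},\dots$ have norm at most one and disjoint nonempty supports in $O_t$, then*

$$
\operatorname{Av}\sum_i\mathbb E\big|\hat\Phi_t(z_{ti})-\Phi_t(z_{ti})\big|\le e^{1/(2s_0)}\sqrt{2\lambda\varepsilon}. \tag{17}
$$

*(b) Suppose that $s_t=s$ is constant, and let $\mathcal B(s)=\operatorname{Av}\mathbb E\|X_{t,O_t}-\mu_t^a\|^2$ be the error of the Bayes filter. Fix $\delta\in(0,\frac12]$. At each time, draw $U$ uniformly from $[(1-\delta)s,s]$ and add independent Gaussian noise of variance $1/U-1/s$ to the current data. Let $\tilde\mu_t$ be the posterior mean of $x_{O_t}$ for the prior $\hat\pi^f_t$ and these data, of precision $U$. The recursion itself is unchanged. Then*

$$
\operatorname{Av}\mathbb E\|X_{t,O_t}-\tilde\mu_t\|^2\le\mathcal B\big((1-\delta)s\big)+\frac{2\varepsilon}{\delta s}. \tag{18}
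$$

*Proof.* Let $J_t(u)$ be the mean square difference of the two posterior means when the current observation has precision $u$ and the past is unchanged. Apply Lemma 4.2, conditionally on $\omega$ and the past data, to the marginals of the two forecasts on $O_t$. This gives

$$
\mathbb E\int_0^{s_t}J_t(u)\,du\le2\mathcal R_t. \tag{19}
$$

In case (a), $\mathbb E\|\hat\mu^a_t-\mu^a_t\|^2=\mathbb EJ_t(s_t)$. So (14), (19) and Theorem 4.1 give (16).

For (17), regard $\mu_t^a$ as a function of the vector $y$ in (15). Tilting the posterior by $e^{\theta z\cdot x}$ is the same as replacing $y$ by $y+\theta z/s_t$. Therefore

$$
\Phi_t(z)=\int_0^1z\cdot\mu^a_t(y+\theta z/s_t)\,d\theta,
$$

and the same holds with hats. For $\|z\|\le1$, the likelihood ratio of this shift of the observation error has second moment at most $e^{1/s_0}$. By the Cauchy–Schwarz inequality,

$$
\mathbb E|\hat\Phi_t(z)-\Phi_t(z)|\le e^{1/(2s_0)}\big(\mathbb E\|(\hat\mu^a_t-\mu^a_t)_{\operatorname{supp}z}\|^2\big)^{1/2}.
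$$

Sum over the at most $nL$ pairs $(t,i)$, and apply the Cauchy–Schwarz inequality and (16).

In case (b), let $\mu'_t$ be the exact conditional mean given the past data, $U$ and the perturbed current data. By orthogonality and (19),

$$
\mathbb E\|X_{t,O_t}-\tilde\mu_t\|^2=\mathbb E\|X_{t,O_t}-\mu'_t\|^2+\mathbb EJ_t(U),\qquad\mathbb EJ_t(U)\le\frac{2\mathcal R_t}{\delta s}.
$$

All data used by $\mu_t'$ can be degraded to precision $(1-\delta)s$ by adding noise. Its error is therefore at most that of the Bayes filter at that precision. Averaging proves (18). ∎

**Corollary 2.** *In Theorem 4.3(b),*

$$
\operatorname{Av}\mathbb E\|\tilde\mu_t-\mu^a_t\|^2\le\sqrt\delta+\frac{2\varepsilon}{\delta s}
$$

*for all $s$ outside a set of measure at most $2K^2\sqrt\delta$ with respect to $ds/s$. The set may depend on the model and the window.*

*Proof.* By orthogonality, the left side equals the left side of (18) minus $\mathcal B(s)$. The function $\mathcal B$ is nonincreasing with values in $[0,K^2]$. Hence

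$$
\int_0^\infty\big[\mathcal B((1-\delta)s)-\mathcal B(s)\big]\frac{ds}{s}\le K^2\log\frac1{1-\delta}\le2K^2\delta.
$$

Apply Markov's inequality. ∎

**Remark 1.** Sites that are never observed cannot be included in (16) under our hypotheses. Let one unobserved site follow the map $x\mapsto\max(-\sqrt n,\min(2x,\sqrt n))$, and let the model vanish at all other sites. The initial values $\pm\sqrt n$ give the same law of the data. On the window $1,\dots,L$, the two Bayes means are $\pm(1-o(1))\sqrt n$ as $n\to\infty$. A filter that is not told the initial value thus has squared error at least $1-o(1)$ per site in one of the two cases.

### 4.4. Scattered observations

The obstruction of Remark 1 disappears when the network moves at random, however sparse it is. Suppose that at time $t$ each site receives an independent Poisson number of measurements with mean $s_t$. Given the signal, the measurements are independent, and one taken at $v$ has a positive density $G(X_{t,v},\cdot)$. Write $\pi^a_{t,v}$ for the marginal of $\pi^a_t$ at $v$.

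**Theorem 4.4.** *Assume the hypotheses of Theorem 4.1, and let the $s_t$ be independent with hazard rate at most $\lambda$, as in Theorem 4.3(a). Then*

$$
\operatorname{Av}\sum_{v\in V}\mathbb E\,\mathrm{KL}\big(\pi^a_{t,v}G\,\|\,\hat\pi^a_{t,v}G\big)\le\lambda\varepsilon.
$$

*In particular, for additive Gaussian measurement errors of variance $R$,*

$$
\operatorname{Av}\sum_{v\in V}\mathbb E\,d_R(\pi^a_{t,v},\hat\pi^a_{t,v})^2\le2\lambda\varepsilon,
$$

*where $d_R(\mu,\nu)=\sup_\theta e^{-R\theta^2/2}\big|\int e^{i\theta x}(\mu-\nu)(dx)\big|$ is a metric for weak convergence.*

*Proof.* Fix $t$. Generate a sequence of measurements at independent uniform sites. At density $u$, reveal the first $\nu_u$ of them, where $\nu_u$ is Poisson with mean $nu$.

Let $c_j$ be the expected divergence between the two predictions of measurement $j+1$, given its site and the first $j$ measurements. Let $J_t(u)$ be the sum over $v$ in the first statement, at current density $u$. The next site is uniform, so

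$$
J_t(u)=n\sum_{j\ge0}\mathbb P(\nu_u=j)\,c_j.
$$

By the chain rule, the regret at density $s$ is $\sum_j\mathbb P(\nu_s>j)\,c_j$. Since $\mathbb P(\nu_s>j)=n\int_0^s\mathbb P(\nu_u=j)\,du$, we obtain

$$
\mathcal R_t=\mathbb E\int_0^{s_t}J_t(u)\,du.
$$

The first statement follows from (14) and Theorem 4.1. The second follows from Pinsker's inequality, because $d_R(\mu,\nu)\le\|\mu*\gamma_R-\nu*\gamma_R\|_{L^1}$. ∎

## 5. A filter of particle type

The same balance applies to the algorithm of [12], without truncation or a defensive mixture. In this setting it can be carried out in each block separately.

Let each site take values in a Polish space with a reference measure. Given $X_{t-1}=x$, let the coordinates of $X_t$ be independent, with densities

$$
\kappa\le p_v(x,z_v)\le\kappa^{-1} \tag{20}
$$

that depend on $x$ only through a neighbourhood $\mathcal N_v\ni v$. The theorem of [12] requires $\kappa$ close to one. Here $\kappa\in(0,1)$ is arbitrary. Let $\partial B$ be the set of sites whose neighbourhood meets both $B$ and its complement.

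At each site we observe $h_v(X_{t,v})+s_t^{-1/2}W_{t,v}$, where $|h_v|\le1$. The precisions $s_t$ are as in Theorem 4.3(a) and identically distributed.

**Algorithm 2 (block particle filter [12]).** Draw $N$ independent particles from $\hat\pi^a_{t-1}$ and propagate them by the model. In each block, weight the restricted particles by the likelihood of the data in that block. Let $\hat\pi_t^a$ be the product of the resulting weighted empirical measures.

Define

$$
\chi=\exp\sum_{v\in B}\big(2s_1+2\sqrt{s_1}\,|W_{1,v}|\big),\qquad\delta_N^2=\mathbb E\min(1,\chi^2/N).
$$

The number $\delta_N$ depends only on $N$, $|B|$ and the law of $s_1$, and tends to zero as $N\to\infty$.

**Theorem 5.1.** *In this setting, for every initial distribution of Algorithm 2, every block $B$ and every window,*

$$
\frac1{L|B|}\sum_{t=t_0+1}^{t_0+L}\sum_{v\in B}\mathbb E\big|\hat\pi^a_t(h_v)-\pi^a_t(h_v)\big|^2\le8\lambda\Big(\frac{|\partial B|}{|B|}+\frac1L\Big)\log\frac1\kappa+\big(4\lambda\kappa^{-2|B|}+8\big)\delta_N.
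$$

*Proof.* We compare the algorithm with an observer who also knows the state outside $B$. Let $\mathcal F_t$ be generated by $\omega$, the data up to time $t$, and $X_{0,B^c},\dots,X_{t,B^c}$. Let $q_t^f$ and $q_t^a$ be the densities of $X_{t,B}$ given $(\mathcal F_{t-1},X_{t,B^c})$ and given $\mathcal F_t$, respectively.

Let $\hat q^f_t$ be the density from which the restrictions to $B$ of the propagated particles are drawn. Let $\hat q_t^a$ be its exact Bayes update by the data in $B$. Define $\mathcal D^f_t,\mathcal D^a_t,\mathcal R_t$ as before, for these densities and the data in $B$. The data outside $B$ tell the observer nothing more about $X_{t,B}$, so (11) holds. By (20), $\mathcal D_t^f\le2|B|\log(1/\kappa)$.

*Sampling error.* Condition on the signal, the data and the random numbers used before time $t$. For a function $f$ of $x_B$ with values in $[0,1]$, and with $g$ the block likelihood,

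$$
\hat\pi_t^a(f)-\hat q^a_t(f)=\frac{\sum_ig(Z_i)\big(f(Z_i)-\hat q^a_t(f)\big)}{\sum_ig(Z_i)},
$$

where the $Z_i$ are independent with density $\hat q_t^f$. The summands in the numerator are centred, and $\sup g/\inf g$ is bounded by a variable distributed as $\chi$. Thus

$$
\mathbb E\big|\hat\pi_t^a(f)-\hat q^a_t(f)\big|^2\le\delta_N^2, \tag{21}
$$

even if $f$ depends on the signal.

*The forecast step.* Put

$$
k(x_B,z_B)=\kappa^{|B\cap\partial B|}\prod_{v\in B\setminus\partial B}p_v(x,z_v).
$$

This kernel takes values in $[\kappa^{|B|},\kappa^{-|B|}]$ and satisfies

$$
k\le\prod_{v\in B}p_v\le\kappa^{-2|B\cap\partial B|}k.
$$

In particular, $\hat q^f_{t+1}\ge\hat\pi^a_tk$. Let $q'$ be the density of $X_{t+1,B}$ given $\mathcal F_t$. As a function of $X_{t,B}$, the likelihood of $X_{t+1,B^c}$ varies by a factor of at most $\kappa^{-2|\partial B\setminus B|}$. Hence $q^f_{t+1}\le\kappa^{-2|\partial B\setminus B|}q'$, and

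$$
\mathcal D^f_{t+1}\le2|\partial B\setminus B|\log\frac1\kappa+\mathbb E\log\frac{q'}{\hat q^a_tk}(X_{t+1,B})+\mathbb E\log\frac{\hat q^a_tk}{\hat\pi^a_tk}(X_{t+1,B}).
$$

The log-sum inequality, used as in (13), bounds the middle term by $\mathcal D^a_t+2|B\cap\partial B|\log(1/\kappa)$. By (21) and $\log(x/y)\le|x-y|/y$, the last term is at most $\kappa^{-2|B|}\delta_N$. Summing with (11),

$$
\sum_{t=t_0+1}^{t_0+L}\mathcal R_t\le2\big(|B|+L|\partial B|\big)\log\frac1\kappa+L\kappa^{-2|B|}\delta_N.
$$

*Conclusion.* Apply Lemma 4.2 and (14) to the laws of $(h_v(x_v))_{v\in B}$. They give

$$
\sum_{v\in B}\mathbb E\big|q^a_t(h_v)-\hat q^a_t(h_v)\big|^2\le2\lambda\mathcal R_t.
$$

Conditioning on $\omega$ and the data up to time $t$ leaves $\hat q^a_t$ unchanged and turns $q^a_t(h_v)$ into $\pi^a_t(h_v)$. By Jensen's inequality, the same bound holds with $\pi^a_t$ in place of $q_t^a$. Finally, $\mathbb E|\hat\pi^a_t(h_v)-\hat q^a_t(h_v)|^2\le4\delta_N^2$ by (21). Combine these bounds using $(x+y)^2\le2x^2+2y^2$ and $\delta_N\le1$. ∎

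For cubic blocks of side $b$ and neighbourhoods of bounded radius, $|\partial B|/|B|=O(1/b)$. The error is then made small by choosing $b$ and $L$ large and then $N$ large, independently of the size of the lattice.

## 6. Discussion and conclusion

For errors averaged over space and time, locality of a single model step is enough to approximate the Bayes filter with a bounded ensemble, under the noise and observation models considered here. No property of the filter's correlations or long-time stability has to be verified. This takes the resampling filter of [16], with richer design functions, from linear Gaussian consistency to strongly coupled nonlinear models, including Lorenz 96 with model error.

Several questions remain open. We do not know whether the exceptional precisions in Corollary 2 can be excluded, or whether the unperturbed analysis mean suffices at fixed precision. The proof needs model error, so it does not cover the perfect-model experiments of [16]. Accuracy at permanently unobserved sites needs a further hypothesis, by Remark 1. Finally, our bounds do not explain why a few tens of members work in practice. That would require using sparsity within the blocks.

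## Appendix A. Proof of Theorem 2.1

All constants here are absolute. For $\|z\|\le a$,

$$
\tfrac12\|x\|^2-a^2\le\|x-z\|^2\le2\|x\|^2+2a^2.
$$

Together with $m\le a^2$, this gives

$$
e^{-2a^2}\gamma_{1/2}\le p\le e^{a^2}\gamma_2. \tag{22}
$$

*Step 1: polynomial inequalities.* The unit cube centred at a point of $\mathbb B_a$ lies in $\mathbb B_{2a}$, where $p\ge e^{-6a^2}$. Expand a polynomial $P$ of degree at most $k$ in Legendre polynomials on that cube. Since $\sum_{j\le k}(2j+1)=(k+1)^2$,

$$
\sup_{\mathbb B_a}|P|\le(k+1)^me^{3a^2}\|P\|_{L^2(p)}. \tag{23}
$$

For degree at most $D$, we also have

$$
\|P\|_{L^4(p)}+\|\partial_iP\|_{L^4(p)}\le e^{CD}\|P\|_{L^2(p)}. \tag{24}
$$

Indeed, (22), Gaussian hypercontractivity and the Hermite expansion bound the left side by $e^{CD}\|P\|_{L^2(\gamma_2)}$. The map $t\mapsto P(t\,\cdot)$ is a polynomial of degree at most $D$ with values in $L^2(\gamma_{1/2})$. On $[\frac12,1]$ its norm is at most $2^{m/2}\|P\|_{L^2(\gamma_{1/2})}$. Chebyshev's bound on polynomial growth, applied at $t=2$, gives

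$$
\|P\|_{L^2(\gamma_2)}\le10^D2^{m/2}\|P\|_{L^2(\gamma_{1/2})}.
$$

Now (22) and $a^2\le D$ prove (24).

*Step 2: approximation of the score.* Write $\log p(x)=-\|x\|^2/2+\Lambda(x)$. The tensor $\nabla^j\Lambda(x)$ is the $j$th cumulant tensor of an exponential tilt of $\mu$. Moment tensors of order $l$ of that measure have Hilbert–Schmidt norm at most $a^l$. A set of $j$ elements has at most $j^j$ ordered partitions, so the moment–cumulant formula gives

$$
\|\nabla^j\Lambda(x)\|_{\mathrm{HS}}\le(ja)^j.
$$

Let $c_l$ be the norm of the Hermite component of $\Lambda$ of degree $l$ in $L^2(\gamma_2)$. Then

$$
\|\nabla^j\Lambda\|^2_{L^2(\gamma_2)}=2^{-j}\sum_ll(l-1)\cdots(l-j+1)\,c_l^2.
$$

If $\Lambda_k$ is the Hermite truncation at degree $k$ and $j\le k/2$, it follows that

$$
\|\nabla(\Lambda-\Lambda_k)\|_{L^2(\gamma_2)}\le(4/k)^{j/2}\big((j+1)a\big)^{j+1}.
$$

Let $u_k\in\mathcal P_k$ minimize $\|\nabla u-\nabla\log p\|_{L^2(p)}$. For $k\ge D$, take $j+1=\lfloor\sqrt k/(2ea)\rfloor$ and use (22) to get

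$$
\|\nabla u_k-\nabla\log p\|_{L^2(p)}\le\sqrt k\,\exp\big(Ca^2-c\sqrt k/a\big).
$$

By (23),

$$
\sup_{\mathbb B_a}\|\nabla u_{k+1}-\nabla u_k\|\le\exp\big(Ca^2\log k-c\sqrt k/a\big)\le k^{-3}.
$$

The last inequality holds for large $C_0$, because $\sqrt k/a^3\ge C_0^{3/8}k^{1/8}$. Thus $\nabla u_k$ converges uniformly on $\mathbb B_a$, necessarily to $\nabla\log p$, and

$$
\sup_{\mathbb B_a}\|\nabla u_D-\nabla\log p\|\le\frac1D\le\frac1{4a^3}. \tag{25}
$$

*Step 3: sampling error.* The SME does not depend on the basis, so choose $T_1,\dots,T_r$ with gradients orthonormal in $L^2(p)$. Here $r\le\binom{D+m}{m}\le4^D$. Put

$$
\Gamma_{jl}=\frac1N\sum_i(\nabla T_j\cdot\nabla T_l)(Z_i),\qquad w_j=\frac1N\sum_i(\nabla T_j\cdot\nabla u_D+\Delta T_j)(Z_i).
$$

Then $\mathbb E\Gamma=I$. Integration by parts and the definition of $u_D$ give $\mathbb Ew=0$. Also,

$$
\|\nabla u_D\|_{L^2(p)}\le\|\nabla\log p\|_{L^2(p)}\le\sqrt m,
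$$

since convolution does not increase Fisher information. By (24),

$$
\mathbb E\big(\|\Gamma-I\|_{\mathrm{HS}}^2+\|w\|^2\big)\le e^{CD}/N.
$$

With probability at least $1-a^{-2}$, the quantity inside the expectation is at most $a^2e^{CD}/N$. For large $C_0$, on this event $\Gamma$ is invertible with $\|\Gamma^{-1}\|\le2$. By (1), $\hat u-u_D$ has coefficient vector $-\Gamma^{-1}w$. The factor in (23) is at most $e^{CD}$ for $k=D$, so

$$
\sup_{\mathbb B_a}\|\nabla\hat u-\nabla u_D\|\le\frac{e^{CD}}{\sqrt N}\le\frac1{4a^3}.
$$

Together with (25), this bounds the oscillation of $\hat u-\log p$ on $\mathbb B_a$ by $a^{-2}$. Since $\int_{\mathbb B_a}p\le1$, the density (2) is at least $e^{-a^{-2}}p$ there. ∎

## Appendix B. Proof of Lemma 3.3

Constants may depend on $\sigma,F,\tau,K_0$. We control the local energy on all large scales at once, following an idea of Dobrushin and Fritz [4] for infinite particle systems. For any weights $\phi_j$, a solution of (6) satisfies

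$$
\frac12\frac d{ds}\sum_j\phi_jx_j^2=\sigma\sum_j(\phi_j-\phi_{j+1})x_{j-1}x_jx_{j+1}+\sum_j\phi_j(Fx_j-x_j^2). \tag{26}
$$

*Step 1: total energy.* With $\phi=1$, we get $\frac d{ds}\|x\|^2\le-\|x\|^2+F^2n$. The flow therefore exists for all positive times, and

$$
\mathbb E\|X_t\|^2\le e^{-\tau}\mathbb E\|X_{t-1}\|^2+(1-e^{-\tau})F^2n+n.
$$

This proves Assumption 3.1(a) with $K^2=\max\{K_0^2,\ F^2+(1-e^{-\tau})^{-1}\}$.

For large constants $C_1,C_2$, set

$$
A^2=C_1/\eta,\qquad b=\lceil C_2A^2/\eta^2\rceil,\qquad a^2=2bA^2.
$$

Then $2b\le\eta a^2$ and $a^2\le C\eta^{-4}$. If $n<2b$, take $B=B^\circ=V$. As in Lemma 3.2, this block is irregular with probability at most $3K^2/A^2\le\eta$. From now on let $n\ge2b$, and use arcs with lengths in $[b,2b)$ as blocks.

*Step 2: local energy.* For a site $i$, define

$$
E_i(R,x)=\sum_{\operatorname{dist}(i,j)\le R}x_j^2,\qquad G_i(x)=\max_{R\in\mathbb N,\ R\ge b}\frac{E_i(R,x)}R.
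$$

We claim that, along any solution,

$$
G_i(x(0))\le10A^2\quad\Longrightarrow\quad G_i(x(s))\le30A^2\ \text{ for }0\le s\le\tau. \tag{27}
$$

Use (26) with $\phi_j=\min\{1,(2-\operatorname{dist}(i,j)/R)_+\}$. The first sum on the right is at most $\sigma R^{-1}E_i(3R,x)^{3/2}$, and the second is at most $F^2R$. Integrate, divide by $R$, and maximize over $R\ge b$:

$$
G_i(x(s))\le2G_i(x(0))+C\int_0^s\big(1+b^{-1/2}G_i(x(u))^{3/2}\big)\,du.
$$

As long as $G_i\le30A^2$, the right side is at most $20A^2+C(1+A^3/\sqrt b)$. This is less than $30A^2$ for large $C_1,C_2$. Continuity proves (27).

*Step 3: propagation of differences.* Suppose that $B$ contains a site $i$ with $G_i(x)\le A^2$, and let $y_B=x_B$. Then $\|x_B\|^2\le E_i(2b,x)\le a^2$, so $\bar y_B=x_B$. An arc of radius $R\ge b$ meets at most $5R/b$ blocks, so $G_i(\bar y)\le10A^2$.

By (27), the solutions starting at $x$ and $\bar y$ are both bounded on $B\times[0,\tau]$ by $U=A\sqrt{60b}$. Let $\Delta_k(s)$ be their largest difference at sites whose $2k$-neighbourhood lies in $B$. By (6),

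$$
\Delta_0\le2U,\qquad\Delta_k(s)\le(4\sigma U+1)\int_0^s\Delta_{k-1}(u)\,du.
$$

Hence $\Delta_k(\tau)\le2U(CU)^k/k!$. Take $k=\lceil C_3U\rceil$, with $C_3$ large and independent of $C_1,C_2$. Then

$$
\Delta_k(\tau)\le2Ue^{-k}\le1/U\le\eta.
$$

Define $B^\circ$ as the set of sites whose $2k$-neighbourhood lies in $B$. The fraction of sites outside the cores is at most $4k/b\le CA/\sqrt b\le\eta/2$ for large $C_2$.

*Step 4: counting irregular blocks.* The projection $\Pi_a$ is nonexpansive. By Step 3, a block is therefore regular at time $t$ if it contains a site with $G_i(X_{t-1})\le A^2$ and both $M(X_{t-1})_B$ and $X_{t,B}$ have norm at most $a$.

By the Hardy–Littlewood maximal inequality on the cycle, at most $C\|x\|^2/A^2$ sites satisfy $G_i(x)>A^2$. Blocks that fail the first condition consist entirely of such sites. Blocks that fail one of the norm conditions contain, in expectation, at most $4bK^2n/a^2=2K^2n/A^2$ sites. The expected number of sites in irregular blocks is thus at most $CK^2n/A^2\le\eta n/2$ for large $C_1$. This proves Assumption 3.1(b). ∎
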